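\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Stabilization Limits of Higher-Order Learning Dynamics That Ignore Strategy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payoff-based higher-order replicator dynamics (RD) pass the payoff of every strategy through the same linear filter, and are known to be unable to stabilize certain interior Nash equilibria. This paper traces that limitation to \emph{neutrality}, the requirement that a learning rule ignore the labels of the strategies. We allow nonlinear, deterministic, time-invariant rules of any finite order. First, for continuously differentiable neutral rules that rest only at Nash equilibria, we give an exact eigenvalue criterion for exponential stabilization of a uniform equilibrium at a symmetric internal state. For rules that are consistent under duplication of strategies, the criterion holds at every interior equilibrium. An explicit $4\times4$ matrix game with a unique Nash equilibrium violates it. Second, we construct a smooth game whose unique equilibrium no locally Lipschitz neutral payoff-based rule can globally stabilize, even approximately, if its rest states are bounded and have small Nash gap. Third, we give a cubic game in which no equilibrium is asymptotically stable, even under neutral rules that know the entire game. This holds whenever the rule is Nash stationary with one rest state per equilibrium, the rule and its rest states vary continuously with the game, and the rule stabilizes a simple congestion game.
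\end{abstract}

\section{Introduction}

In a population game \cite{sandholm}, payoffs depend on the distribution of strategies, and a learning rule moves this distribution in response to payoffs. Stability of a Nash equilibrium is therefore a property of a feedback loop \cite{fox}, and it can be altered by giving the rule auxiliary states. A basic example is payoff-based higher-order replicator dynamics (RD). Each payoff is filtered by $G(s)=1/s+g(s)$, and the softmax of the resulting scores is played.

Abdelraouf, Gupta, and Shamma showed that a strictly passive $g$ locally stabilizes isolated interior equilibria of contractive games \cite{ags1}. In \cite{ags2} they proved that passivity is necessary for this. They also proved that no stable strictly proper $g$ stabilizes an equilibrium at which the Jacobian of RD has a positive real eigenvalue, and they recovered local stability of a logit equilibrium by giving up Nash stationarity. One feature of their model is easy to overlook: the same filter acts on every strategy. The rule is \emph{neutral}, meaning that renaming the strategies only renames its output. The logit, Smith, and Brown--von Neumann--Nash dynamics are neutral as well. We ask whether neutrality itself, rather than linearity or the softmax, is responsible for the limitation. If it is, can a single game leave neutral rules with no equilibrium to stabilize?

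Without neutrality, the known results point the other way. Hart and Mas-Colell's impossibility theorem for first-order uncoupled dynamics \cite{hart} is circumvented by auxiliary states \cite{arslan}. Toonsi and Shamma showed that every regular completely mixed equilibrium of a finite game is exponentially stabilized by some higher-order RD with matrix-valued filters \cite[Thm.~4.1]{toonsi}. Thus no single game of this kind defeats all higher-order rules, and their impossibility result uses a pair of games \cite[Thm.~6.1]{toonsi}. For payoff-improving dynamics that may be tailored to the game, index $+1$ is necessary for stability of a regular equilibrium \cite{ritzberger}, and it is sufficient in generic symmetric two-player games \cite{du}. A game whose equilibria are all regular always has one of index $+1$. The obstruction of \cite{milionis} concerns global convergence to an equilibrium set with nontrivial topology. Label-free behavior has been studied in repeated coordination games \cite{crawford}, but we know of no earlier study of its effect on stabilization by higher-order rules.

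This paper makes three contributions, all for deterministic, time-invariant rules of finite order. First, we consider continuously differentiable neutral rules that rest only at Nash equilibria. Some such rule exponentially stabilizes a uniform equilibrium, at a symmetric internal state, if and only if the real eigenvalues of the RD Jacobian are all negative or all positive. For rules that are consistent under duplication of strategies, the same criterion holds at every interior equilibrium. It fails in a $4\times4$ matrix game, and hence in a two-player game, with a unique Nash equilibrium (Section~\ref{sec:smooth}). Second, we allow nonsmooth rules, internal states that break the symmetry, and bounded rest states with Nash gap below $3/50$. In a smooth game with a unique equilibrium, even approximate global stabilization remains impossible (Section~\ref{sec:approx}). Third, we allow the rule to know the game. Under continuity and Nash stationarity assumptions, a neutral rule that stabilizes a congestion game stabilizes none of the three regular equilibria of an explicit cubic game (Section~\ref{sec:coupled}).

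The tools are classical. Symmetry forces scalar linearizations in equivariant bifurcation theory \cite{golubitsky}. Our duplication argument is the one behind \v{C}encov's characterization of the Fisher metric \cite{cencov,campbell}. The real-axis argument extends that of \cite[Thm.~2]{ags2}. Sections~\ref{sec:approx} and~\ref{sec:coupled} use Krasnosel'skii's translation operator \cite{kz} and degrees on fixed subspaces, as in equivariant degree theory \cite{balanov}.

\noindent\textbf{Notation:}
The probability simplex is $\Delta_n$, its barycenter is $x^\circ=\one_n/n$, and its tangent space is $\Z=\{z:\one_n^\top z=0\}$. The columns of $N\in\R^{n\times(n-1)}$ are an orthonormal basis of $\Z$. Norms are Euclidean. The boundary of $\Delta_n$ is at distance $1/\sqrt{n(n-1)}$ from $x^\circ$. We write $Q(x)=\diag(x)-xx^\top$ and identify permutations with their matrices. The Brouwer degree of $h$ on a bounded open set $U$, with respect to the value $0$, is $\deg(h,U)$. We use its standard properties \cite{deimling}: homotopy invariance, excision, the product formula, and reduction. The last states that if $w-h(w)$ always lies in a subspace $\mathcal E$, then $\deg(h,U)=\deg(h|_{\mathcal E},U\cap\mathcal E)$.

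\section{Preliminaries}

\paragraph{Population games}
A game is a $C^1$ map $\G:\Delta_n\to\R^n$. The Nash gap of $x$ against a payoff vector $p$ is $\max_ip_i-x^\top p$. A Nash equilibrium (NE) is a state $x^*$ with zero gap against $\G(x^*)$. For interior $x^*$, this means that $\G(x^*)=\alpha\one_n$ for some $\alpha$. At an interior NE, put
\[
\widetilde Q=N^\top Q(x^*)N\succ0,\qquad \widetilde F=N^\top\nabla\G(x^*)N,
\]
and let $\Lambda$ be the spectrum of $\widetilde Q\widetilde F$, the Jacobian of RD. The NE is \emph{regular} if $\widetilde F$ is nonsingular, and its \emph{index} is then $\sign\det(-\widetilde F)$.

\paragraph{Learning rules}
A \emph{payoff-based rule} is a system
\begin{equation}\label{eq:rule}
\dot w=\Phi(w,p),\qquad w=(x,\xi)\in\Int(\Delta_n)\times\R^\ell,
\end{equation}
where $\ell\ge0$ is arbitrary and $\Phi$ is locally Lipschitz with values in $\Z\times\R^\ell$. The closed loop is obtained by setting $p=\G(x)$. The auxiliary dynamics need not be stable.

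\begin{definition}[Accuracy]
A state $w=(x,\xi)$ is a \emph{rest state} for $p$ if $\Phi(w,p)=0$. The rule is \emph{$\varepsilon$-accurate} if, at every rest state, the gap of $x$ against $p$ is at most $\varepsilon$. It is \emph{exact} if it is $0$-accurate. It has \emph{bounded rest states} if $\xi$ is bounded over the rest states with $(x,p)$ in any compact subset of $\Int(\Delta_n)\times\R^n$.
\end{definition}

Exactness is one of the two implications that make up Nash stationarity \cite{sandholm}.

\begin{definition}[Neutrality]
The rule is \emph{neutral} if there is an orthogonal representation $P\mapsto R_P$ of the permutation group on $\R^\ell$ such that, with $Pw:=(Px,R_P\xi)$,
\[
\Phi(Pw,Pp)=P\Phi(w,p)\qquad\text{for all }P,w,p.
\]
A state is \emph{symmetric} if $Pw=w$ for all $P$.
\end{definition}

A symmetric state has strategy $x^\circ$. If a neutral rule has only one rest state with strategy $x^\circ$ for $p=\alpha\one_n$, then that state is symmetric.

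The next property says that splitting a strategy into copies with identical payoffs does not change aggregate behavior. Call $K\in\{0,1\}^{n\times n'}$ a \emph{merging matrix} if it has exactly one $1$ in each column and no zero row.

\begin{definition}[Consistency]\label{def:cons}
Consider $C^1$ rules $\Phi_n$, $n\ge2$, with designated rest states $\bar w_n(x,\alpha)$ for $p=\alpha\one_n$, which have strategy $x$ and are continuous in $x\in\Int(\Delta_n)$. The family is \emph{consistent} if the following holds for every merging matrix $K$ and continuous signal $p(t)$. If $\Phi_{n'}$ produces $x'(t)$ from $\bar w_{n'}(x_0,\alpha)$ under $K^\top p(t)$, then $\Phi_n$ produces $Kx'(t)$ from $\bar w_n(Kx_0,\alpha)$ under $p(t)$, for as long as both solutions exist.
\end{definition}

\paragraph{Higher-order replicator dynamics}
Let $g(s)=C_g(sI-A_g)^{-1}B_g$ with $A_g$ Hurwitz, and let $G(s)=1/s+g(s)$. In the coordinates \eqref{eq:rule}, the dynamics of \cite{ags1,ags2} read
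\begin{equation}\label{eq:hord}
\begin{aligned}
\dot\xi&=(A_g\otimes I_n)\xi+(B_g\otimes I_n)p,\\
\dot x&=Q(x)\big(p+(C_g\otimes I_n)\dot\xi\big).
\end{aligned}
\end{equation}
This rule is exact, has bounded rest states, and is neutral with $R_P=I\otimes P$. From a rest state for $\alpha\one_n$, it produces $x_i(t)\propto x_i(0)e^{z_i(t)}$, where $z_i$ is the response of $G$ to $p_i-\alpha$. Hence it is consistent. By the linearization in \cite{ags2}, its closed-loop eigenvalues at an interior NE are the roots of the polynomials
\begin{equation}\label{eq:char}
s\det(sI-A_g)\,\big(1-\lambda G(s)\big),\qquad\lambda\in\Lambda,
\end{equation}
together with the eigenvalues of $A_g$, which govern the component of $\xi$ along $\one_n$.

The exponential RD (Ex-RD) of \cite{ags2} is $\dot x=Q(x)(kp-a\log x)$, with $a,k>0$. It is neutral and $(a/k)\log n$-accurate.

\section{Neutrality as the Source of the Eigenvalue Obstruction}\label{sec:smooth}

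We begin with smooth rules, for which the stabilizable equilibria can be described exactly. Let $x^*$ be an interior NE of $\G$, with $\G(x^*)=\alpha\one_n$.

\begin{assumption}\label{ass}
The rule is $C^1$ and exact, $w^*$ is a rest state for $\alpha\one_n$ with strategy $x^*$, and one of the following holds:
\begin{itemize}
\item[(a)] the rule is neutral and $w^*$ is symmetric, so $x^*=x^\circ$;
\item[(b)] the rule belongs to a consistent family and $w^*=\bar w_n(x^*,\alpha)$.
\end{itemize}
\end{assumption}

Let $A$ and $B$ be the derivatives of $\Phi$ in $w$ and $p$ at $(w^*,\alpha\one_n)$, and let $C$ extract the strategy component. The linearized rule has transfer matrix $T(s)=C(sI-A)^{-1}B$. The next lemma shows that it has the same scalar structure as linearized higher-order RD.

\begin{lemma}\label{lem:scalar}
Under Assumption~\ref{ass}, $T(s)=G(s)Q(x^*)$ for a scalar, real-rational, strictly proper $G$.
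\end{lemma}

\begin{proof}
In case (a), differentiating the neutrality identity gives $PTP^\top=T$ for all $P$. Thus $T$ is a linear combination of $I_n$ and $\one_n\one_n^\top$. Since $\one_n^\top T=0$, it is a scalar multiple of $I_n-\one_n\one_n^\top/n=nQ(x^\circ)$.

In case (b), let $T_n(x)$ be the transfer matrix at $\bar w_n(x,\alpha)$. Apply Definition~\ref{def:cons} to the constant signal $\alpha\one_n+\epsilon v$ and differentiate at $\epsilon=0$. The resulting identity between step responses gives
\[
KT_{n'}(x_0)K^\top=T_n(Kx_0).
\]
Permutations are merging matrices, so the preceding argument yields $T_n(\one_n/n)=G_nQ(\one_n/n)$ for some scalar $G_n$.

Suppose that the entries of $x$ are positive integer multiples of $1/n'$. Then $x=K\one_{n'}/n'$ for a merging matrix $K$. Since $KQ(x_0)K^\top=Q(Kx_0)$, we get $T_n(x)=G_{n'}Q(x)$. Taking $x$ uniform shows that $G_n=G_{n'}$ whenever $n$ divides $n'$. Hence $G_n=G_{2n}=G_2$ for all $n$, and $T_n(x)=G_2Q(x)$ for all rational interior $x$. The coefficients $CA^jB$ of the expansion of $T_n(x)$ at $s=\infty$ are continuous in $x$, so the identity holds for all interior $x$.
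\end{proof}

\begin{theorem}\label{thm:criterion}
Let $x^*$ be an interior NE of $\G$.
\begin{itemize}
\item[(i)] There exist a rule and a state $w^*$ satisfying Assumption~\ref{ass}, with $w^*$ locally exponentially stable in $\G$, if and only if
\begin{equation}\label{eq:crit}
\Lambda\cap[0,\infty)=\emptyset\quad\text{or}\quad\Lambda\cap(-\infty,0]=\emptyset.
\end{equation}
If \eqref{eq:crit} fails, the closed-loop Jacobian at every such $w^*$ has a real nonnegative eigenvalue.
\item[(ii)] They can be chosen so that $w^*$ is locally exponentially stable both in $\G$ and in the congestion game $x\mapsto\alpha\one_n+x^*-x$ if and only if $\Lambda\cap[0,\infty)=\emptyset$. In that case, \eqref{eq:hord} with a strictly passive $g$ suffices.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $F=\nabla\G(x^*)$. Suppose that the closed-loop Jacobian $J=A+BFC$ has no eigenvalue in $[0,\infty)$. Then
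\[
W(s)=C(sI-J)^{-1}B,\quad E(s)=N^\top\big(I_n+FW(s)\big)N
\]
have no pole in $[0,\infty)$.

By the implicit function theorem, for small $b\in\R^n$ the closed loop in the game $\G+b$ has a rest state near $w^*$. Its strategy $x(b)$ has derivative $-CJ^{-1}B=W(0)$ at $b=0$. Exactness gives $N^\top(\G(x(b))+b)=0$, and differentiating yields $E(0)=0$.

The resolvent identity gives $W=T(I_n+FW)$. By Lemma~\ref{lem:scalar}, $T=GN\widetilde QN^\top$. Therefore $WN=GN\widetilde QE$, and
\begin{equation}\label{eq:sens}
\big(I_{n-1}-G(s)\widetilde F\widetilde Q\big)E(s)=I_{n-1}.
\end{equation}
If $\Lambda$ has no real element, there is nothing to prove. Otherwise, let $\lambda\in\Lambda$ be real, and let $v$ be a real unit left eigenvector of $\widetilde F\widetilde Q$ for $\lambda$. By \eqref{eq:sens},
\[
\big(1-\lambda G(s)\big)\,v^\top E(s)v=1.
\]
Since $E(0)=0$, we have $\lambda\ne0$, and $G$ has a pole at $0$. Since $E$ is finite on $(0,\infty)$, the function $G$ omits the value $1/\lambda$ there.

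Let $s_0\ge0$ be the largest real pole of $G$. On $(s_0,\infty)$, the function $G$ is continuous, tends to $+\infty$ or $-\infty$ at $s_0$, and tends to $0$ at infinity. In the first case it takes every positive value, so all real elements of $\Lambda$ are negative. In the second case they are all positive. This proves necessity in (i).

Which case occurs depends only on the rule, $w^*$, and $\alpha$. The congestion game has $\widetilde Q\widetilde F=-\widetilde Q$, whose eigenvalues are negative. Stability in that game therefore forces the first case, which proves necessity in (ii).

\emph{Sufficiency.} Suppose that $\Lambda\cap[0,\infty)=\emptyset$. Let $\Omega$ be the finite set of reciprocals of the eigenvalues of $\widetilde Q\widetilde F$ and of $-\widetilde Q$. Choose $\gamma>0$ and then $m$ such that
\[
5\gamma<\operatorname{dist}(\Omega,[0,\infty)),\qquad m\gamma/2>\max_{\omega\in\Omega}|\omega|.
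\]
We use geometrically spaced poles, as in rational approximations of fractional integrators \cite{oustaloup}:
\[
g(s)=\gamma\sum_{k=1}^m\frac{a_k}{s+a_k},\qquad a_k=\frac{2^k}{\gamma}.
\]
This filter is stable, strictly proper, and strictly passive. Let $\operatorname{Re}s\ge0$ and $s\ne0$. Every term of $G=1/s+g$ has nonnegative real part, and
\[
\sum_k\Big|\operatorname{Im}\frac{a_k}{s+a_k}\Big|\le\sum_k\min\Big\{\frac{a_k}{|s|},\frac{|s|}{a_k}\Big\}\le4.
\]
If $|s|\ge1/\gamma$, then $G(s)$ is within $5\gamma$ of $[0,\infty)$. If $|s|<1/\gamma$, then $|s|<a_k$, so each $a_k/(s+a_k)$ has real part at least $1/2$, and $\operatorname{Re}G(s)\ge m\gamma/2$. In both cases $G(s)\notin\Omega$. At $s=0$, the polynomial \eqref{eq:char} equals $-\lambda\det(-A_g)\neq0$. Hence \eqref{eq:hord} is exponentially stable in both games.

Finally, suppose that $\Lambda\cap(-\infty,0]=\emptyset$. Design the filter for $-\G$ and feed \eqref{eq:hord} with $-p$. This rule is still exact, neutral, and consistent.
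\end{proof}

Part (ii) shows that the obstruction of \cite[Thm.~2]{ags2} is the only one at a regular interior equilibrium. It also shows that, among rules that satisfy Assumption~\ref{ass} and handle the congestion game, none does better than higher-order RD.

The game in \cite[Example~2]{ags2} has strict equilibria, which RD does stabilize. The next game leaves no such alternative.

\begin{theorem}\label{thm:matrix}
Let
\[
F=\begin{bmatrix}0&-7&9&-1\\-7&0&-1&9\\0&1&0&0\\1&0&0&0\end{bmatrix}.
\]
\begin{itemize}
\item[(i)] The game $\G(x)=Fx$ has the unique NE $x^\circ$. No $C^1$ exact neutral rule has an exponentially stable symmetric rest state in this game.
\item[(ii)] Every matrix game sufficiently close to $F$ has a unique NE, which is interior. No consistent family of exact rules makes its designated rest state exponentially stable.
\item[(iii)] The two-player game with payoff vectors $p^1=Fx^2$ and $p^2=x^1$ has the unique NE $(x^\circ,x^\circ)$. If the players use any $C^1$ exact neutral rules, possibly different ones, then no pair of symmetric states is an exponentially stable rest state.
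\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $x$ be a NE and $p=Fx$. If $x_1>x_2$, then $p_4>p_3$, so $x_3=0$. Then $p_1\le0<p_4$, so $x_1=0$, a contradiction. The case $x_2>x_1$ is symmetric. Thus $x_1=x_2$. If both vanish, then $p_1+p_2=8$ while $p_3=p_4=0$, which is impossible. Hence $x_1=x_2>0$, and $p_1=p_2$ gives $x_3=x_4$. Now $0\le p_1-p_3=8(x_3-x_1)$. It follows that $x_3>0$, so $p_1=p_3$ and $x=x^\circ$. Conversely, $x^\circ$ is a NE because $F\one_4=\one_4$.

On vectors of the forms $(a,a,b,b)$ and $(a,-a,b,-b)$, the matrix $F$ acts by
\[
\begin{bmatrix}-7&8\\1&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}7&10\\-1&0\end{bmatrix},
\]
with eigenvalues $1,-8$ and $2,5$. The matrix $\widetilde F$ represents the map induced by $F$ on $\R^4/\R\one_4$, so its eigenvalues are $-8,2,5$. Since $\widetilde Q=I_3/4$, condition \eqref{eq:crit} fails.

(ii) The equilibrium correspondence has a closed graph. Hence all equilibria of a nearby matrix $F'$ are close to $x^\circ$, and so are interior. They solve $N^\top F'x=0$, which has only one solution with $\one_4^\top x=1$. The three simple real eigenvalues of $\widetilde Q\widetilde F$ remain real and keep their signs, so \eqref{eq:crit} still fails.

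(iii) This is the imitation game of $F$ \cite{mclennan}. At any NE,
\[
\operatorname{supp}x^2\subseteq\arg\max_i x^1_i\subseteq\operatorname{supp}x^1\subseteq\arg\max_i(Fx^2)_i .
\]
Thus $x^2=x^\circ$ by (i), and the first inclusion gives $x^1=x^\circ$.

Regard the cascade $p^1\mapsto x^1\mapsto x^2$ as one rule, with strategy $x^2$ and auxiliary state $(N^\top\log x^1,\xi^1,\xi^2)$. It is $C^1$ and neutral, with $P$ acting on the first auxiliary block by $N^\top PN$. It is exact, because player 1 rests only if $p^1\in\R\one_4$. Its closed loop in $F$ is the two-player system, so (i) applies.
\end{proof}

\begin{remark}\label{rem:labels}
Neutrality is the only obstacle in (i). The exact first-order rule $\dot x=-Q(x)N\widetilde F^{-1}N^\top p$ has the closed loop $\dot x=Q(x)(x^\circ-x)$. This is RD in a congestion game, for which $x^\circ$ is globally asymptotically stable on $\Int(\Delta_4)$.

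Four strategies are needed for a regular interior example. A unique regular NE has index $+1$, so $\det(-\widetilde Q\widetilde F)>0$. For $n\le3$, this implies \eqref{eq:crit}.
\end{remark}

\section{Limitations Without Smoothness or Nash Stationarity}\label{sec:approx}

Theorem~\ref{thm:matrix} leaves three ways out. A rule may be nonsmooth or converge slowly. Its auxiliary state may break the symmetry, for instance by settling on an ordering of the strategies. It may also give up exactness, as Ex-RD does. We now construct a nonlinear game in which these possibilities, even combined, do not yield global stabilization at small Nash gap.

Let $n=4$ and $N=[u_1\ u_2\ u_3]$, where
\begin{gather*}
u_1=\tfrac12(1,1,-1,-1)^\top,\qquad u_2=\tfrac12(1,-1,1,-1)^\top,\\
u_3=\tfrac12(1,-1,-1,1)^\top.
\end{gather*}
Put $P_1=(12)(34)$, $P_2=(13)(24)$, and $P_3=(14)(23)$. Each $P_i$ fixes $u_i$ and negates the other two vectors. Choose a smooth function $\vartheta$ equal to $0$ on $[0,1/5]$ and to $\pi$ on $[1/4,\infty)$. With $y=N^\top x$ and $\vartheta=\vartheta(\|y\|)$, define
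\[
\G_1(x)=NM(y)y,\quad M(y)=\begin{bmatrix}\cos\vartheta&-\sin\vartheta&0\\\sin\vartheta&\cos\vartheta&0\\0&0&-1\end{bmatrix}.
\]
On the boundary of $\Delta_4$, we have $\|y\|>1/4$ and $\G_1(x)=x^\circ-x$, so $x^\circ$ is a strictly better reply than $x$. Everywhere, $\G_1(x)\in\Z$ and $\|\G_1(x)\|=\|x-x^\circ\|$. Hence $x^\circ$ is the unique NE, and it is regular.

\begin{definition}[Practical stabilization]\label{def:practical}
A rule \emph{practically stabilizes} $x^\circ$ if there is a compact set
\[
\mathcal K\subset\{x:\|x-x^\circ\|<1/5\}\times\R^\ell
\]
with the following property. For every $\rho>0$, the closed-loop solutions with $\|x(0)-x^\circ\|\le1/5$ and $\|\xi(0)\|\le\rho$ exist for all $t\ge0$, and lie in $\mathcal K$ after a time that depends only on $\rho$.
\end{definition}

This holds whenever the closed loop has a globally asymptotically stable compact set whose strategies are at distance less than $1/5$ from $x^\circ$. That set may be a rest state, symmetric or not, or any other attractor.

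\begin{theorem}\label{thm:approx}
Consider any neutral rule \eqref{eq:rule} in the game $\G_1$.
\begin{itemize}
\item[(i)] If the rule is exact, then it does not practically stabilize $x^\circ$, and no symmetric rest state is locally asymptotically stable.
\item[(ii)] If the rule is $\varepsilon$-accurate with $\varepsilon<3/50$ and has bounded rest states, then it does not practically stabilize $x^\circ$.
\end{itemize}
\end{theorem}

Near $x^\circ$, the game is a coordination game along $u_1$ and a congestion game along $u_3$. A neutral rule responds identically on the two lines, so it faces a simultaneous stabilization problem inside one game. The difficulty is that solutions may leave the region where $\G_1$ is symmetric and return with the symmetry broken. The next lemma shows that such excursions do not affect the degree.

For a locally Lipschitz vector field with flow $\varphi_t$, call a compact set $\B$ \emph{absorbing} if the solutions from $\B$ exist for all $t\ge0$, and $\varphi_t(\B)$ lies in a fixed compact subset of $\Int\B$ for all $t$ beyond some $t_0$. Solutions may leave $\B$ before $t_0$.

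\begin{lemma}\label{lem:degree}
Let $P$ be an orthogonal involution of a Euclidean space, with fixed subspace $\mathcal E$. Let $\B=P\B$ be a nonempty compact convex set that is absorbing for $\dot w=f(w)$. Suppose that $f(Pw)=Pf(w)$ for $w\in\B$. Then
\[
\deg(-f|_{\mathcal E},\,\mathcal E\cap\Int\B)=1.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the union of the orbits that stay in $\B$ for all $t\in\R$. It is a compact subset of $\Int\B$. Since $f$ commutes with $P$ on $\B$, we have $P\mathcal A=\mathcal A$. The $\omega$-limit set of $\B$ is an invariant subset of $\B$, so it lies in $\mathcal A$. Hence $\varphi_t(\B)$ lies in any given neighborhood of $\mathcal A$ for all large $t$.

Let
\[
U=\{w:\varphi_t(w)\in\Int\B\text{ for all }t\ge0\}.
\]
This set contains $\mathcal A$. It is open, because only the times $t\in[0,t_0]$ need to be checked. Solutions from $\overline U$ stay in $\B$, so $\varphi_t(Pw)=P\varphi_t(w)$ for $w\in\overline U$.

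For $t>0$, define $h_t(w)=w-P\varphi_t(w)$. If $w\in\overline U$ and $h_t(w)=0$, then
\[
\varphi_{2t}(w)=\varphi_t(Pw)=P\varphi_t(w)=w,
\]
so $w\in\mathcal A\subset U$. Therefore $\deg(h_t,U)$ is independent of $t>0$. For large $t$, the map $P\varphi_t$ sends the convex set $\B$ into $U$. Excision and the straight-line homotopy from $P\varphi_t$ to a constant in $\Int\B$ give
\[
\deg(h_t,U)=\deg(h_t,\Int\B)=1.
\]

Now write $w=w_++w_-$, with $w_+\in\mathcal E$ and $w_-\perp\mathcal E$. Then
\[
h_t(w)=(w-\varphi_t(w))_++(w+\varphi_t(w))_-.
\]
Dividing the two components by $t$ and $2$, respectively, does not change the degree. As $t\downarrow0$, the rescaled maps converge uniformly on $\overline U$ to
\[
h(w)=-f(w)_++w_-.
\]
Since $f$ maps $\B\cap\mathcal E$ into $\mathcal E$, the zeros of $h$ in $\B$ are the zeros of $f$ in $\B\cap\mathcal E$. They lie in $\mathcal A\subset U$. Thus $\deg(h,\Int\B)=\deg(h,U)=1$. Finally, $w-h(w)\in\mathcal E$, so reduction gives the claim.
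\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Suppose that one of the conclusions fails. Then the closed loop has an absorbing set
\[
\B=\{(x,\xi):\|x-x^\circ\|\le\delta,\ \|\xi-\xi^\circ\|\le\rho\},
\]
where $\delta\le1/5$ and $(x^\circ,\xi^\circ)$ is symmetric. For an asymptotically stable symmetric rest state, center $\B$ there and take $\delta,\rho$ small. For practical stabilization, take $\delta=1/5$, $\xi^\circ=0$, and any sufficiently large $\rho$. We regard $(x^\circ,\xi^\circ)$ as the origin, so that permutations act orthogonally and preserve $\B$.

On $\B$, we have $\G_1(x)=y_1u_1+y_2u_2-y_3u_3$. Hence the closed-loop field commutes with $P_1$ and $P_3$ there. Let $\Xi$ be the fixed subspace of $R_{P_1}$. For $|a|\le\delta$, $\xi\in\Xi$, and $q\in\R$, put
\[
\Psi(a,\xi,q)=-\Phi\big((x^\circ+au_1,\xi),\,qu_1\big).
\]
By neutrality, $\Psi$ takes values in $\R u_1\times\Xi$, which we identify with $\R\times\Xi$. Let
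\[
D=(-\delta,\delta)\times\{\xi\in\Xi:\|\xi-\xi^\circ\|<\rho\}.
\]

Lemma~\ref{lem:degree}, applied to $P_1$, shows that $(a,\xi)\mapsto\Psi(a,\xi,a)$ has degree $1$ on $D$. The transposition $(24)$ exchanges $u_1$ with $u_3$ and conjugates $P_1$ to $P_3$. Also, $\G_1(x^\circ+au_3)=-au_3$. By neutrality, $(24)$ therefore conjugates $(a,\xi)\mapsto\Psi(a,\xi,-a)$ to the negative of the closed-loop field on the fixed subspace of $P_3$. By Lemma~\ref{lem:degree}, applied to $P_3$, this map also has degree $1$ on $D$.

Consider the two homotopies
\[
(a,\xi)\mapsto\Psi(\theta a,\xi,\pm a),\qquad\theta\in[0,1].
\]
We claim that they have no zeros on $\partial D$. In case (i), exactness forces $a=0$ at a zero. The zero is then a closed-loop rest state, and an absorbing set has none on its boundary. In case (ii), $\delta=1/5$. When $|a|=1/5$, the gap of $x^\circ+\theta au_1$ against $\pm au_1$ is
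\[
\frac{|a|}2\mp\theta a^2\ge\frac1{10}-\frac1{25}=\frac3{50}>\varepsilon,
\]
so there is no zero. There is none with $\|\xi\|=\rho$ if $\rho$ exceeds the bound on the rest states with $\|x-x^\circ\|\le1/5$ and $\|p\|\le1/5$.

It follows that $\Psi(0,\xi,a)$ and $\Psi(0,\xi,-a)$ both have degree $1$ on $D$. But these maps differ by the reflection $a\mapsto-a$ of $D$, so their degrees are opposite. This is a contradiction.
\end{proof}

\begin{remark}
Neither neutrality nor accuracy can be dropped. The exact rule $\dot x=-Q(x)NM(y)^\top N^\top p$ gives the globally stable closed loop of Remark~\ref{rem:labels}. The neutral rule $\dot x=x^\circ-x$, which ignores payoffs, also stabilizes $x^\circ$ globally. Thus a tradeoff between accuracy and stability, noted for Ex-RD in \cite[Remark~2]{ags2}, holds in the sense of Definition~\ref{def:practical} for every neutral rule with bounded rest states.
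\end{remark}

\section{Limitations of Rules That Know the Game}\label{sec:coupled}

A rule with access to the whole game can use asymmetries of the payoff map as labels. Neutrality still requires it to respect the symmetries of the game. We show that this alone can prevent every equilibrium from being stable.

Let $n=5$, and consider the finite-dimensional space of games with polynomial payoffs of degree at most three. These are the population games of symmetric four-player games. A \emph{coupled rule} is a system $\dot w=f(w,\G)$ on $\Int(\Delta_5)\times\R^\ell$, with $f$ continuous in $(w,\G)$ and locally Lipschitz in $w$.

\begin{assumption}\label{ass:coupled}
The coupled rule has the following properties.
\begin{itemize}
\item[(a)] It is neutral: $f(Pw,P\circ\G\circ P^{-1})=Pf(w,\G)$ for all $P$.
\item[(b)] $f((x,\xi),\G)=0$ if and only if $x$ is a NE of $\G$ and $\xi=\bar\xi(x,\G)$, where $\bar\xi$ is continuous on the set of such pairs $(x,\G)$.
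\item[(c)] Its rest state in the congestion game $\G_0(x)=x^\circ-x$ is locally asymptotically stable.
\end{itemize}
\end{assumption}

For example, RD satisfies this assumption, as does \eqref{eq:hord} with a strictly passive filter.

Extend $u_1,u_2,u_3$ by a zero, and let $P_1,P_2,P_3$ fix the fifth strategy. Put $u_0=(1,1,1,1,-4)^\top/\sqrt{20}$ and $N=[u_0\ u_1\ u_2\ u_3]$. With $y=(y_0,\dots,y_3)=10N^\top x$ and $\nu=y_2^2+y_3^2$, define $\G_2(x)=NX(y)$, where
\[
X(y)=\begin{bmatrix}
y_0-y_0^3+y_1^2-\nu\\
y_1(\frac12-y_0-y_1^2)\\
y_2(\frac12+y_0-\nu)-y_1y_3\\
y_3(\frac12+y_0-\nu)+y_1y_2
\end{bmatrix}.
\]
Each $P_i$ negates two of $y_1,y_2,y_3$, so $\G_2$ commutes with $P_1$, $P_2$, and $P_3$.

\begin{theorem}\label{thm:coupled}
The game $\G_2$ has exactly three Nash equilibria, all interior and regular. Under every coupled rule satisfying Assumption~\ref{ass:coupled}, none of the corresponding rest states is locally asymptotically stable.
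\end{theorem}

\begin{proof}
We first find the equilibria. Direct calculation gives
\begin{align*}
y^\top X(y)&=y_0^2+\tfrac12(y_1^2+\nu)-y_0^4-y_1^4-\nu^2\\
&\le\|y\|^2-\|y\|^4/3.
\end{align*}
On the boundary of $\Delta_5$, we have $\|y\|^2\ge5$, and hence $(x^\circ-x)^\top\G_2(x)>0$. Thus every NE is interior and solves $X(y)=0$.

Index the components of $X$ from $0$ to $3$, and note that $y_2X_3-y_3X_2=y_1\nu$. At a zero with $\nu>0$, we get $y_1=0$ and $\nu=\frac12+y_0$. Then $y_0>-\frac12$ and $X_0=-y_0^3-\frac12<0$, a contradiction. At a zero with $\nu=0$ and $y_1\ne0$, we get $y_1^2=\frac12-y_0$. Then $y_0<\frac12$ and $X_0=\frac12-y_0^3>0$, again a contradiction. The equilibria are therefore $y=(c,0,0,0)$ with $c\in\{-1,0,1\}$. At these points,
\[
\nabla X=\diag\big(1-3c^2,\ \tfrac12-c,\ \tfrac12+c,\ \tfrac12+c\big),
\]
which is nonsingular.

To each equilibrium, assign the group $H$ in the following table. Here $\Z^H$ is the subspace of $\Z$ fixed by $H$.
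\[
\begin{array}{c|c|c|c}
c&H&\text{basis of }\Z^H&\nabla X\text{ on }\Z^H\\\hline
-1&\{I,P_1\}&u_0,u_1&\diag(-2,3/2)\\
0&\{I,P_1,P_2,P_3\}&u_0&1\\
1&\{I,P_2\}&u_0,u_2&\diag(-2,3/2)
\end{array}
\]
In each case, the restriction $L$ of $\nabla\G_2$ to $\Z^H$ has $\det(-L)<0$.

We next show that this sign is a dynamical index, in the spirit of \cite{germano}. Fix $H$, and let $\Xi$ be its fixed subspace in $\R^\ell$. For a game $\G$ commuting with $H$ and an interior $H$-fixed strategy $x$, define a self-map of $\Z^H\times\Xi$ by
\[
\Psi_{\G,x}(q,\xi)=-f\big((x,\xi),\,\G-\G(x)+q\big).
\]
By Assumption~\ref{ass:coupled}(b), its only zero is $q=0$, $\xi=\bar\xi(x,\G-\G(x))$. This $\xi$ lies in $\Xi$ by neutrality and uniqueness. The zero moves continuously with $(\G,x)$, and these pairs form a convex set. Hence its local degree is a constant $\kappa$.

Let $\G$ be $\G_0$ or $\G_2$, let $x^*$ be one of its equilibria, and let $L$ be the restriction of $\nabla\G(x^*)$ to $\Z^H$. Both games take values in $\Z$, and $\G(x^*)=0$. For small $v\in\Z^H$, consider
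\[
(v,\xi)\mapsto\Psi_{\G,\,x^*+\theta v}\big(\G(x^*+v),\xi\big),\qquad\theta\in[0,1].
\]
Since $L$ is nonsingular, the only zero for every $\theta$ is $v=0$, $\xi=\bar\xi(x^*,\G)$. At $\theta=1$, the map is $-f(\cdot,\G)$ restricted to the $H$-fixed states. At $\theta=0$, the product formula gives the local degree $\kappa\sign\det L$.

The $H$-fixed states are invariant under the closed loop. If the rest state is asymptotically stable, it is so within that subspace, and Lemma~\ref{lem:degree} with $P=I$ gives $\kappa\sign\det L=1$. For $\G_0$, we have $L=-I$, so Assumption~\ref{ass:coupled}(c) yields $\kappa=(-1)^{\dim\Z^H}$. For $\G_2$, the local degree is therefore $\sign\det(-L)=-1$, which excludes asymptotic stability.
\end{proof}

\begin{remark}
The equilibria with $c=0$ and $c=1$ have index $+1$, so the criterion of \cite{ritzberger} does not exclude them. Indeed, let $M(y)$ rotate the last two coordinates by the angle $\pi y_0$. The rule $\dot x=Q(x)NM(y)N^\top\G(x)$ satisfies parts (b) and (c) of Assumption~\ref{ass:coupled}. It exponentially stabilizes the equilibrium with $c=1$, where $M\nabla X$ is negative definite. Only neutrality fails.
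\end{remark}

\section{Conclusion}

The eigenvalue obstruction for payoff-based higher-order RD comes from treating all strategies alike. Smooth exact rules linearize to a scalar payoff filter at a symmetric state if they are neutral, and at every designated rest state if they are consistent. This gives an exact stabilizability criterion, which fails in a matrix game with a unique equilibrium. Degree arguments give related impossibility results, in nonlinear games, for nonsmooth, approximately stationary, and coupled rules.

Our examples for neutrality alone rely on a uniform equilibrium or on symmetries of the game; we obtain an open set of games only under consistency. The results concern stability and do not exclude convergence from almost every initial state. We also do not know whether a nonsmooth exact neutral rule can asymptotically stabilize a symmetric state in the matrix game of Theorem~\ref{thm:matrix}. Time-varying and stochastic rules remain to be studied.

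\end{document}
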